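# Minimax-Optimal Second-Order Sparse Sufficient Dimension Reduction via Convex Column Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sliced average variance estimation (SAVE) and directional regression detect structure that first-order dimension reduction misses, but their high-dimensional theory is less complete. For a subspace involving $s$ of $p$ predictors and having eigen-gap $\sigma$, Zeng, Zhang and Hao proved a squared error of order $s^2\log p/(n\sigma^2)$. We reduce this to $s\log(ep/s)/(n\sigma^2)$ and prove a matching minimax lower bound. The estimator runs in polynomial time and adapts to the sparsity, the structural dimension and the signal strength. It needs four moments, requires no irrepresentability or minimum-signal condition, and lets the structural dimension and the number of slices diverge. Its main ingredient is a convex design problem over the columns of the second-order candidate matrix. The value of this problem determines a sufficient sample size, which can be linear in $s$ and is matched by a lower bound for low-degree tests. An extension selects the active variables exactly, under a signal condition within a factor $\sqrt{\log(es)}$ of the necessary one.

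**Keywords:** Heavy Tails; Minimax Rate; Optimal Design; Sliced Average Variance Estimation; Sparse Subspace Estimation.

## 1 Introduction

Given $Y\in\mathbb R$ and $X\in\mathbb R^p$, sufficient dimension reduction (SDR; Cook, 1998) looks for a low-dimensional subspace $\mathcal S$ with
$$Y\perp\!\!\!\perp X\mid P_{\mathcal S}X .$$
Sliced inverse regression (SIR; Li, 1991) uses the conditional means of $X$ given $Y$. SAVE (Cook and Weisberg, 1991) and directional regression (Li and Wang, 2007) also use the conditional covariances. They can therefore recover symmetric effects, and several directions from a binary response. We study these second-order methods when $p$ may be exponentially large in $n$ and at most $s$ predictors are active.

Optimal rates for sparse SIR have been established by Tan et al. (2020), Lin et al. (2021) and Huang et al. (2023). Less is known at second order. Qian et al. (2019) analyze SAVE under approximate sparsity of the conditional covariances. Jin and Luo (2025) avoid that assumption by selecting a few columns of the candidate matrix. Yang et al. (2017) allow heavy tails in second-order index models, but need the density of $X$.

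The closest result is Theorem 3 of Zeng, Zhang and Hao (hereafter ZZH). They select variables with a group penalty and then solve a nuclear-norm penalized problem. When $n\sigma^2\gtrsim s^2\log p$, their squared subspace error $D^2$ is of order at most $s^2\log p/(n\sigma^2)$. They also report that $\log p$ can be replaced by $\log s$ when $s$ diverges. They interpret the extra factor $s$, relative to SIR, as a cost of the larger number of second-order parameters.

We show that this factor can be removed, along with most of the assumptions. We first weight the columns of the candidate matrix by solving a convex design problem. The resulting preliminary subspace is used to compress all the columns into as many combinations as the structural dimension, losing only a constant fraction of the signal. One sparse regression then estimates the subspace.

Table 1 compares the guarantees in the setting of ZZH. Our results also extend beyond that setting, to smaller samples and to a diverging dimension and number of slices. To our knowledge, they give the first matching upper and lower bounds for sparse SAVE with an unknown, unstructured covariance matrix.

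| | ZZH, Theorem 3 | Theorem 2 | Theorem 5 |
|---|---|---|---|
| Tails of $X$ | sub-Gaussian | four moments | four moments |
| Irrepresentability and matrix $L_1$ bounds | required | none | none |
| Signal of weakest active variable | $s\sqrt{\log p/n}$ | unrestricted | $\sqrt{\log(es)\log p/n}$ |
| Model parameters used in tuning | $s,\sigma$ | none | $s$ |
| Bound on $n\sigma^2D^2$ | $s^2\log p$ | $s\log(ep/s)$ | $s$ |

Table 1: Guarantees for a bounded structural dimension and number of slices, with $n\sigma^2\gtrsim s^2\log p$. The last two bounds hold at any fixed confidence. At confidence $1-O(p^{-2})$ they become $s\log p$ and $s+\log p$. All three procedures use regularity constants in their tuning.

### 1.1 Notation and organization of the paper

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Singular values $\sigma_i(A)$ and eigenvalues $\varphi_i(A)$ are in decreasing order. The rows of $A$ indexed by $T$ form $A_{T*}$, and the columns form $A_{*T}$. The projection onto $\mathrm{span}(A)$ is $P_A$. Put $[p]=\{1,\dots,p\}$ and $L=\log(ep)$, with $p\ge2$. Constants $c,C,C_1,\dots$ depend only on the numbers $m,\kappa,a$ in Assumptions (C1)–(C3) of Section 4.

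Section 2 describes the population problem and Section 3 the estimator. Section 4 states the upper and lower bounds, Section 5 treats variable selection, and Section 6 discusses what remains open. All proofs are in the Supplementary Materials after the references.

## 2 Population model and parameterization

### 2.1 The sparse SAVE subspace

Let $\widetilde Y\in[H]$ be the class label, or the index of the fixed slice containing $Y$. We observe $n$ independent copies of $(X,\widetilde Y)$, where $\mathrm EX=0$ and $\mathrm{Cov}(X)=\Sigma$. Set
$$\pi_h=\Pr(\widetilde Y=h),\qquad \mu_h=\mathrm E(X\mid\widetilde Y=h),\qquad \Delta_h=\mathrm{Cov}(X\mid\widetilde Y=h)-\Sigma .$$
The target is the SAVE subspace
$$\mathcal S=\mathrm{span}(M),\qquad M=(M_1,\dots,M_H),\qquad M_h=\Sigma^{-1}\Delta_h .$$
It is also the target of directional regression (Li and Wang, 2007). It equals the central subspace under the usual linearity, constant variance and coverage conditions, which our proofs do not use.

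Let $\beta\in\mathbb R^{p\times d}$, $d\ge1$, be an orthonormal basis of $\mathcal S$. Let $\mathcal A$ index its nonzero rows, and let $s$ be any integer with $|\mathcal A|\le s\le p$. The loss and the eigen-gap used by ZZH are
$$D(\widehat\beta,\beta)=\|P_{\widehat\beta}-P_\beta\|_F/\sqrt{2d},\qquad \sigma=\sigma_d(M_{1,\mathcal{AA}},\dots,M_{H,\mathcal{AA}}).$$

### 2.2 Probes and two measures of signal

We keep the first and second moments in separate columns. Define
$$G_h=\sqrt H\,\pi_h\,(\mu_h,\ \Delta_h+\mu_h\mu_h^\top),\qquad G=(G_1,\dots,G_H),\qquad K=\Sigma^{-1}G .$$
The columns of each $G_h$ are numbered $0,\dots,p$. The matrix $K$ is a weighted form of the candidate matrix of directional regression; compare Jin and Luo (2025).

A *probe* is a matrix $V$ with $H(p+1)$ rows and $\|V\|\le1$. A matrix $U$ with $p$ rows and orthonormal columns gives the probe
$$V(U)=I_H\otimes\mathrm{diag}(1,U).$$
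The probe $I_H\otimes e_j$ gives $K^{(j)}=K(I_H\otimes e_j)\in\mathbb R^{p\times H}$, which collects column $j$ of every block. Our two measures of signal are
$$\gamma=\sigma_d(K),\qquad \omega=\max_{w}\ \varphi_d\Big(\sum_{j=0}^pw_jK^{(j)}K^{(j)\top}\Big),\tag{1}$$
where $w$ ranges over probability vectors. The second is the value of an E-optimal design problem (Pukelsheim, 1993). The estimation error will depend on $\gamma$, and the sample size needed by our algorithm on $\omega$.

**Theorem 1.** *Suppose the eigenvalues of $\Sigma$ lie in $[m^{-1},m]$.*

*(i) We have $\mathrm{span}(K)=\mathcal S$. Hence, for every probe $V$, the columns of $KV$ lie in $\mathcal S$ and its rows outside $\mathcal A$ vanish.*

*(ii) If $U$ has orthonormal columns and $\|(I-P_U)\beta\|\le1/(2m)$, then*
$$\|x^\top KV(U)\|\ge\frac{\|x^\top K\|}{2m}\quad\text{for all }x\in\mathbb R^p,\qquad \sigma_d\{U^\top GV(U)\}\ge\frac{\gamma}{4m^3}.$$

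By (i), an inaccurate probe creates no bias in the subspace. By (ii), a preliminary estimate of constant accuracy preserves the signal up to a constant. Its error therefore need not appear in the final rate.

Two examples with $Y$ uniform on $\{-1,1\}$ illustrate (1). If
$$X\mid Y\sim N(0,\ I+Y\gamma vv^\top),\qquad\|v\|=1,\tag{2}$$
then SIR has no signal, $\sigma^2=2\gamma^2$ and $\omega=\gamma^2\max_jv_j^2$. If instead $X\mid Y\sim N(Y\mu,I)$ with $\|\mu\|\le1$, then $\omega=\gamma^2\asymp\|\mu\|^2$ while $\sigma^2\asymp\|\mu\|^4$. Thus $\gamma$ can be much larger than $\sigma$.

## 3 Sparse SAVE by column design

Form five disjoint folds, each of $N=\lfloor n/10\rfloor$ pairs of observations. The last two folds are used only in Section 5. For a pair $(X,\widetilde Y),(X',\widetilde Y')$, let $Z=(1,X^\top)^\top$ and $Z'=(1,X'^\top)^\top$, and put
$$W=\sqrt H\,e_{\widetilde Y}^\top\otimes(XZ^\top-X'Z'^\top).$$
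Then $\mathrm EW=G$.

We use two subroutines, defined in Section 3.4. One is a robust mean, with an associated constant $b$. The other is a sparse regression estimate $\mathrm{Reg}(V,\ell)$ of $KV$ at threshold level $\ell$, with an associated constant $C_1$.

### 3.1 Column design

On the first fold, compute $\widehat K^{(j)}=\mathrm{Reg}(I_H\otimes e_j,L)$ for $j=0,\dots,p$. Let
$$\widehat A(w)=\sum_{j=0}^pw_j\widehat K^{(j)}\widehat K^{(j)\top}.$$
For each trial sparsity $k\in[p]$, put $\delta_k=8m^2C_1k(H+L)/N$ and solve
$$\max_w\ \sum_{i=1}^p\min\{\varphi_i(\widehat A(w)),\ \delta_k\}\tag{3}$$
over probability vectors, to additive accuracy $\delta_k/8$. Let $U_k$ contain the orthonormal eigenvectors of the resulting $\widehat A(w)$ whose eigenvalues are at least $\delta_k/2$. Let $d_k$ be their number.

The cap $\delta_k$ stops strong directions from attracting weight that weak directions need. It also removes the unknown $d$ from the objective. By Weyl's monotonicity theorem, the objective equals
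$$\max\{\mathrm{tr}\,\Psi:\ \Psi=\Psi^\top,\ \Psi\preceq\widehat A(w),\ -\delta_kI\preceq\Psi\preceq\delta_kI\},$$
so (3) is a semidefinite program.

### 3.2 Dimension selection and subspace estimation

On the second fold, estimate $\Gamma_k=U_k^\top GV(U_k)$ by applying the robust mean to each row of $U_k^\top WV(U_k)$. Denote the result by $\widehat\Gamma_k$. Call $k$ *admissible* if $d_k\ge1$ and
$$\sigma_{d_k}(\widehat\Gamma_k)>\eta_k,\qquad \eta_k^2=b\,d_k\{H(d_k+1)+4L\}/N .$$
If no $k$ is admissible, return an arbitrary estimate. Otherwise let $\widehat d$ be the largest $d_k$ over admissible $k$. Among the admissible $k$ with $d_k=\widehat d$, let $\widehat k$ maximize $\sigma_{\widehat d}(\widehat\Gamma_k)$. With $\widehat O$ holding the $\widehat d$ leading right singular vectors of $\widehat\Gamma_{\widehat k}$, the final probe is
$$\widehat V=V(U_{\widehat k})\,\widehat O .$$

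The last step uses the rule of Lepski (1991). Given finitely many estimates $\widehat\theta_k$ and nondecreasing radii $r_k$, the rule returns $\widehat\theta_k$ for the least $k$ such that $\widehat\theta_k$ is within $2r_{k'}$ of $\widehat\theta_{k'}$ for all $k'\ge k$.

Fix a confidence parameter $t\ge0$. For $k\in\{p,p/2,p/4,\dots\}\cap[1,p]$, compute on the third fold
$$\widehat B_k=\mathrm{Reg}(\widehat V,\ell_k),\qquad\ell_k=\log(ep/k)+t,\qquad r_k^2=C_1k(\widehat d+\ell_k)/N .$$
Let $\widehat B$ be the output of Lepski's rule in the Frobenius norm. The estimator $\widehat\beta$ consists of the $\widehat d$ leading left singular vectors of $\widehat B$.

### 3.3 Comparison with existing literature

ZZH recover $\mathcal A$ before estimating $\mathcal S$, so their subspace bound inherits every assumption needed for exact selection. Our estimator does not need to find weak active variables.

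Estimating the columns separately and then choosing among them is the idea of Jin and Luo (2025), who use forward selection with $d$ fixed. A few columns can span $\mathcal S$ while carrying little of the signal. In (2) with $s$ equal nonzero loadings, any bounded number of columns has norm $O(\gamma/\sqrt s)$. We use individual columns only to build a probe, and the probe restores a signal of order $\gamma$.

Refining a preliminary subspace by sparse regression goes back to Cai et al. (2013) for principal components, Gao et al. (2017) for canonical correlations, and Tan et al. (2020) for SIR. In rank-one problems, large loadings are known to reduce the required sample size (Wu and Rebeschini, 2021; Cai et al., 2023; Xu et al., 2025). The quantity $\omega$ and the program (3) extend that effect to several directions of unequal strength, with $d$ and $\Sigma$ unknown.

Our regression subroutine combines robust gradients with thresholding, as do Liu et al. (2019) and Zhou et al. (2026).

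### 3.4 Algorithms

Put $R=\sqrt{8\kappa/a}$ and $R_*=4m^2R^3$. The following *robust mean* combines the algorithm of Hopkins (2020), which attains the bound of Lugosi and Mendelson (2019), across confidence levels. The combination follows Devroye et al. (2016).

**Lemma 1.** *There are a constant $b$ and a polynomial-time estimator $\widehat\mu$ with the following property. Given $N\ge1$ independent copies of $\zeta\in\mathbb R^q$ with $\mathrm E\zeta\zeta^\top\preceq R_*^2I$,*
$$\Pr\{\|\widehat\mu-\mathrm E\zeta\|^2>b(q+t)/N\}\le e^{-t}\qquad\text{for all }t\ge0 .$$

Next let $T\subseteq[p]$. Let $F$ be a $|T|\times q$ matrix computed from one pair, with $\mathrm E(x^\top Fz)^2\le R^2$ for all unit $x,z$. We estimate $B^*=\Sigma_{TT}^{-1}\mathrm EF$ from $N$ pairs as follows.

Put $\rho=1-m^{-2}$, and let $i_0$ be the least $i\ge0$ with $m^{-2}\rho^iN<1$. Take disjoint batches of sizes $N_i=\lfloor m^{-2}\rho^iN\rfloor$ for $0\le i<i_0$. Starting from $B_{i_0}=0$, compute
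$$B_i=\Pi\big\{\mathrm{soft}_{\lambda_i}(B_{i+1}+m^{-1}\widehat g_i)\big\},\qquad i=i_0-1,\dots,0,\tag{4}$$
and return $B_0$. Here $\widehat g_i$ estimates the mean of $F-X_TX_T^\top B_{i+1}$ from batch $i$. The map $\mathrm{soft}_\lambda$ replaces each row $y$ by $(1-\lambda/\|y\|)_+y$, and $\Pi$ truncates singular values at $mR$. We use two versions.

- The *sparse* version $\mathrm{Reg}(V,\ell)$ has $T=[p]$ and $F=WV$. It applies the robust mean to each row and takes $\lambda_i^2=b(q+4\ell)/N_i$.
- The *dense* version applies the robust mean to each column and takes $\lambda_i=0$.

**Lemma 2.** *Under (C1)–(C3), there is a constant $C_1$ such that the following hold for all $N\ge1$.*

*(i) Let $V$ be a fixed probe with $q$ columns, let $k\in[|\mathcal A|,p]$, and let $\ell\ge\log(ep/k)$. With probability at least $1-e^{-3\ell}$,*
$$\|\mathrm{Reg}(V,\ell)-KV\|_F^2\le C_1k(q+\ell)/N .$$

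*(ii) For every $t\ge0$, the dense version satisfies $\|B_0-B^*\|_F^2\le C_1q(|T|+t)/N$ with probability at least $1-e^{-t}$.*

The whole procedure consists of polynomially many robust means, singular value decompositions and semidefinite programs. Its running time is polynomial in $(n,p,H)$, with an exponent that does not depend on $s$ or $d$.

## 4 Theoretical properties

We assume the following, for constants $m\ge2$, $\kappa\ge1$ and $0<a\le1$.

(C1) $\mathrm EX=0$, and the eigenvalues of $\Sigma$ lie in $[m^{-1},m]$.

(C2) $\mathrm E\{(x^\top X)^4\mid\widetilde Y=h\}\le\kappa$ for every unit vector $x$ and every $h$.

(C3) $a\le H\pi_h\le a^{-1}$ for every $h$.

All three follow from Assumptions (A1) and (A4) of ZZH, which impose a well-conditioned sub-Gaussian design and slice probabilities bounded away from zero. We do not use their irrepresentability condition (A2) or their norm bounds (A3) and (A6). Neither $d$ nor $H$ needs to be bounded.

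**Proposition 1.** *Under (C1)–(C3),*
$$\frac{\gamma^2}{4m^2(s+1)}\le\omega\le\gamma^2,\qquad \omega\ge\frac a{m^2}\,\varphi_d\big[\mathrm{Cov}\{\mathrm E(X\mid\widetilde Y)\}\big].$$
*Moreover, $\|x^\top M\|\le C\sqrt H\|x^\top K\|$ for all $x$, and $\sigma\le C\sqrt H\gamma$.*

Our main result is the following.

**Theorem 2 (Adaptive subspace estimation).** *Assume (C1)–(C3). There are constants $C_2,C$ such that, if*
$$n\omega\ge C_2\,s(H+L)\qquad\text{and}\qquad n\gamma^2\ge C_2Hd^2,\tag{5}$$
*then with probability at least $1-e^{-t}-p^{-2}$ we have (i) $\widehat d=d$, and (ii)*
$$D^2(\widehat\beta,\beta)\le C\,\frac{s\{d+\log(ep/s)+t\}}{d\,n\gamma^2}.\tag{6}$$

The estimator uses none of $s,d,\gamma,\omega$. The second condition in (5) follows from the first when $d^2\le s$. By Proposition 1, both hold when $n\gamma^2\ge Cs^2(H+L)$.

In particular, take $d$ and $H$ bounded, and assume only (A1), (A4) and the eigen-gap condition (A7) of ZZH, namely $n\sigma^2\gtrsim s^2\log p$ with a large enough constant. With $t=2\log p$, Theorem 2 gives
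$$D(\widehat\beta,\beta)\lesssim\sqrt{s\log p/(n\sigma^2)}$$
with probability at least $1-2p^{-2}$. This improves their bound by the factor $\sqrt s$.

The required sample size also falls. Assumption (A5) of ZZH requires every active row of $M$ to contain an entry of order at least $s\sqrt{\log p/n}$. Since $\|M\|_F$ is bounded in their setting, this forces $n\gtrsim s^3\log p$. In (2) with equal loadings it forces $n\gamma^2\gtrsim s^4\log p$, whereas (5) asks for $n\gamma^2\gtrsim s^2\log p$. If one loading in (2) is of constant size, (5) asks only for $n\gamma^2\gtrsim s\log p$, although there is no first-order signal.

The rate (6) cannot be improved. Let $\mathcal P$ be the class of laws that satisfy (C1)–(C3) with $(m,\kappa,a)=(2,7,1)$ and have $\dim\mathcal S=d$, $|\mathcal A|\le s$ and $\sigma_d(K)\ge\gamma$.

**Theorem 3 (Minimax rate).** *(i) Let $H\ge2$, $2d\le s\le p$ and $0<\gamma\le1/4$. Every estimator $\widetilde\beta$ satisfies*
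$$\sup_{\mathcal P}\Pr\left[D^2(\widetilde\beta,\beta)\ge c\min\Big\{1,\frac s{n\gamma^2}\Big\}+\frac cd\min\Big\{1,\frac{s\log(ep/s)}{n\gamma^2}\Big\}\right]\ge\frac17 .$$

*(ii) Assume (C1)–(C3) and $n\gamma^2\ge C[s\{H+\log(ep/s)\}+t]$. An estimator that knows $s$ and uses exhaustive search recovers $d$ and satisfies (6) with probability at least $1-2e^{-t}$.*

Under (5) and for fixed $t$, part (i) matches (6) in all of $n,p,s,d,H$ and $\gamma$. Its proof uses Gaussian quadratic discriminant models in which $\mathcal S$ is the central subspace and $\sigma^2=H\gamma^2$. The rate is therefore also optimal in terms of $\sigma$ for bounded $H$, and lighter tails would not improve it. For bounded $d$ and $H$, the two parts show that the minimax rate of $D^2$ is $\min\{1,s\log(ep/s)/(n\gamma^2)\}$ at every sample size.

Exhaustive search needs $n\gamma^2$ to be large, while our algorithm needs $n\omega$ to be large. The next result is evidence that this difference is intrinsic.

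Let $2\le s<\sqrt p$, $0<\gamma\le1/4$ and $\gamma^2/s\le\omega\le\gamma^2/2$, and put $\alpha=\sqrt\omega/\gamma$. Let $u$ be the indicator of a uniformly random $(s-1)$-subset of $\{2,\dots,p\}$, scaled to unit length. Let $\mathbb P$ be the law of $n$ observations from (2) with $v=\alpha e_1+\sqrt{1-\alpha^2}\,u$, averaged over $u$. Each component has exactly the signals $\gamma$ and $\omega$. Let $\mathbb Q$ be the law of $n$ observations with $X\mid Y\sim N(0,I+Y\gamma\alpha^2e_1e_1^\top)$.

**Theorem 4 (Low-degree lower bound).** *Let $f$ be a sum of functions in $L^2(\mathbb Q)$, each depending on at most $\nu$ observations. This includes every polynomial of degree at most $\nu$. If $n\omega\le s\log^2(p/s^2)/(160\nu)$, then*
$$(\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb Q}f)^2\le(e^{s/\sqrt p}-1)\,\mathrm{Var}_{\mathbb Q}(f).$$

For $s\le p^{1/2-\epsilon}$ and $\nu=O(\log p)$, such statistics cannot separate the two laws when $n\omega$ is below a small multiple of $s\log p$. This matches (5), including the logarithm, over the stated range of $\omega/\gamma^2$. The proof adapts the overlap calculation for sparse principal components (Ding et al., 2024). It concerns this class of statistics and does not cover all polynomial-time algorithms.

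## 5 Extensions: exact variable selection

Suppose now that the bound $s$ is known. Put $V^\dagger=V(U_s)$, which has $q=H(d_s+1)$ columns, and let $B^\dagger=KV^\dagger$.

For $T\subseteq[p]$, let $B(T)$ have rows $\Sigma_{TT}^{-1}(\Sigma B^\dagger)_{T*}$ on $T$ and zero rows elsewhere. Define the score $z_j(T)$ as row $j$ of $B(T)$ if $j\in T$, and as row $j$ of $\Sigma\{B^\dagger-B(T)\}$ otherwise.

We estimate the scores by debiasing (Zhang and Zhang, 2014), using two fresh batches. On the first, run the dense version of (4) on $T$, padding each output with zeros.

- With $F=(WV^\dagger)_{T*}$, call the output $\widetilde B$.
- For $j\in T$, take $F=(e_j)_T$ and call the output $\widehat y_j$.
- For $j\notin T$, take $F=X_TX_j$ and let $\widehat y_j$ be $e_j$ minus the output.

On the second batch, let $\widehat z_j(T)$ be $\widetilde B_{j*}$ plus the robust mean of $\widehat y_j^\top(WV^\dagger-XX^\top\widetilde B)$.

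Let $T_0$ index the $s$ rows of largest norm in $\mathrm{Reg}(V^\dagger,L)$, computed on the third fold. Put $i_1=\lceil2m^2\log(es)\rceil$ and split the fourth fold into $2(i_1+1)$ batches of equal size. For a large constant $C_3$, set
$$\tau=C_3\left\{\sqrt{\frac{(q+L)\log(es)}n}+\frac{\sqrt q\,(s+L)\log(es)}n\right\}.$$
Using two new batches for each set, compute
$$T_{i+1}=T_i\cup\{j\notin T_i:\|\widehat z_j(T_i)\|>2\tau\},\qquad 0\le i<i_1,$$
and then $\widehat{\mathcal A}=\{j\in T_{i_1}:\|\widehat z_j(T_{i_1})\|>2\tau\}$.

Finally, run the dense version on the fifth fold with $T=\widehat{\mathcal A}$ and $F=(W\widehat V)_{T*}$. Let $\check\beta$ hold the $\widehat d$ leading left singular vectors of the padded output.

**Theorem 5 (Variable selection and oracle rate).** *Assume (C1)–(C3) and (5). Suppose $\min_{j\in\mathcal A}\|K_{j*}\|\ge10m^2\tau$, with $\tau$ evaluated at $q=H(d+1)$. For every $t\ge0$, with probability at least $1-e^{-t}-3p^{-2}$, we have (i) $\widehat{\mathcal A}=\mathcal A$ and $\widehat d=d$, and (ii)*
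$$D^2(\check\beta,\beta)\le C\,\frac{s+t}{n\gamma^2}.$$

For bounded $d,H$ and $n\gtrsim s^2\log p$, the threshold $\tau$ is of order $\sqrt{\log(es)\log p/n}$. By Proposition 1, the signal condition is then weaker than (A5) of ZZH by a factor of order at least $s/\sqrt{\log(es)}$. Section S.4 shows that a signal of order $\sqrt{\log p/n}$ is necessary for exact selection. It also shows that the rate $s/(n\gamma^2)$ is optimal even when $\mathcal A$ is known.

## 6 Discussion

Sparse second-order SDR admits the same dependence of the error on $n$, $p$ and $s$ as sparse SIR. The quadratic dependence on $s$ remains only in the sample size needed by the polynomial-time algorithm, and only when the signal is spread over many columns. The results also cover predictors with only four moments, a heavy-tailed setting of the kind ZZH propose for future work.

Several questions remain. We have not shown that the dependence of (5) on a diverging $H$ or $d$ is necessary, or that (5) is sharp when $s$ is near or above $\sqrt p$. A factor $\sqrt{\log(es)}$ separates the bounds for exact selection. The procedure also needs bounds on $m,\kappa,a$, and its constants and robust mean were chosen for the proofs. We have not evaluated it numerically.

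## References

Cai, J.-F., Li, J., and You, J. (2023). Provable sample-efficient sparse phase retrieval initialized by truncated power method. *Inverse Problems*, 39:075008.

Cai, T. T., Ma, Z., and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *Ann. Statist.*, 41:3074–3110.

Cook, R. D. (1998). *Regression Graphics*. Wiley.

Cook, R. D. and Weisberg, S. (1991). Discussion of "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.*, 86:328–332.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*, 44:2695–2725.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*, 24:865–914.

Gao, C., Ma, Z., and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.*, 45:2074–2101.

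Hopkins, S. B. (2020). Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 48:1193–1213.

Huang, D., Tian, S., and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Jin, Y. and Luo, W. (2025). A unified generalization of the inverse regression methods via column selection. *J. R. Stat. Soc. B*, qkaf038.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. *J. Amer. Statist. Assoc.*, 102:997–1008.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86:316–327.

Lin, Q., Li, X., Huang, D., and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.*, 49:1–20.

Liu, L., Li, T., and Caramanis, C. (2019). High dimensional robust M-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237.

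Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47:783–794.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Pukelsheim, F. (1993). *Optimal Design of Experiments*. Wiley.

Qian, W., Ding, S., and Cook, R. D. (2019). Sparse minimum discrepancy approach to sufficient dimension reduction with simultaneous variable selection in ultrahigh dimension. *J. Amer. Statist. Assoc.*, 114:1277–1290.

Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20:2807–2832.

Tan, K., Shi, L., and Yu, Z. (2020). Sparse SIR: Optimal rates and adaptive estimation. *Ann. Statist.*, 48:64–85.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 41:2905–2947.

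Wu, F. and Rebeschini, P. (2021). Hadamard Wirtinger flow for sparse phase retrieval. *Proceedings of AISTATS*.

Xu, M., Wang, J., and Eldar, Y. C. (2025). Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.

Yang, Z., Balasubramanian, K., and Liu, H. (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

Zeng, J., Zhang, X., and Hao, N. Second-order sparse sufficient dimension reduction with applications to quadratic discriminant analysis. Manuscript.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 76:217–242.

Zhou, K., Zhang, X., Zhang, W., and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.

## Supplementary Materials

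We use two elementary facts repeatedly.

**Fact A.** If $\widehat\theta_k$ is within $r_k$ of $\theta$ for all $k\ge k_0$, then the output of Lepski's rule is within $3r_{k_0}$ of $\theta$.

Indeed, $k_0$ passes the test in the rule, so the output is within $2r_{k_0}$ of $\widehat\theta_{k_0}$.

**Fact B.** Let $U$ hold the $d$ leading left singular vectors of $A$, with $\sigma_d(A)>0$. Suppose $A'$ has the same size as $A$ and $\mathrm{span}(A')\subseteq\mathrm{span}(U')$, where $U'$ has $d$ orthonormal columns. Then
$$\frac{\|P_U-P_{U'}\|_F}{\sqrt2}=\|(I-P_U)U'\|_F=\|(I-P_{U'})U\|_F\le\frac{\|A-A'\|_F}{\sigma_d(A)}.$$

The first three quantities all have square $d-\|U^\top U'\|_F^2$. For the inequality, write $U=AQ$ with $\|Q\|=1/\sigma_d(A)$ and use $(I-P_{U'})A'=0$.

### S.1 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* The law of total covariance gives $\sum_h\pi_h\Delta_h=-\sum_h\pi_h\mu_h\mu_h^\top$. Hence every $\mu_h$ lies in $\Sigma\mathcal S$, and $\mathrm{span}(K)\subseteq\mathcal S$. The reverse inclusion follows from
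$$\Delta_h=(\sqrt H\pi_h)^{-1}G_h\,(-\mu_h,\ I_p)^\top .\tag{S1}$$

For (ii), let $z\in\mathcal S$ and $y=\Sigma z$. Then $z^\top y\ge m^{-1}\max(\|z\|^2,\|y\|^2)\ge m^{-1}\|z\|\|y\|$. Splitting $z$ along $P_U$ gives
$$z^\top y\le\|z\|\|U^\top y\|+\|z\|\|y\|/(2m).$$
Therefore
$$\|U^\top y\|\ge\|y\|/(2m)\qquad\text{for all }y\in\Sigma\mathcal S.\tag{S2}$$
Since $\Delta_h+\mu_h\mu_h^\top$ is symmetric, the last $p$ coordinates of $G_h^\top\Sigma^{-1}x$ form a vector in $\Sigma\mathcal S$. The probe $V(U)$ multiplies this vector by $U^\top$ and keeps coordinate $0$. Squaring (S2) and summing over $h$ proves the first inequality.

For the second, write $U^\top GV(U)=(U^\top\Sigma\beta)\{\beta^\top KV(U)\}$. The first factor has $d$th singular value at least $1/(2m^2)$ by (S2). The second has $d$th singular value at least $\gamma/(2m)$ by the first inequality. ∎

*Proof of Proposition 1.* We have $\sum_jw_jK^{(j)}K^{(j)\top}\preceq KK^\top$, so $\omega\le\gamma^2$. Theorem 1(ii) with $U=I_{*\mathcal A}$ gives
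$$\sum_{j\in\{0\}\cup\mathcal A}K^{(j)}K^{(j)\top}\succeq KK^\top/(4m^2).$$
Uniform weights on $\{0\}\cup\mathcal A$ yield the first lower bound. The choice $w_0=1$ yields the second, because $K^{(0)}K^{(0)\top}=\Sigma^{-1}(\sum_hH\pi_h^2\mu_h\mu_h^\top)\Sigma^{-1}$.

Finally, $\|\mu_h\|^4\le\kappa$ and $(\sqrt H\pi_h)^{-1}\le\sqrt H/a$. By (S1), $M=KQ$ with $Q$ block diagonal and $\|Q\|\le C\sqrt H$. The remaining claims follow, since $\sigma\le\sigma_d(M)$. ∎

### S.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Theorem 1.2 of Hopkins (2020) gives universal constants $c_0,C_0$ with the following property. For each integer $1\le k\le c_0N$, a polynomial-time estimator $\widehat\mu_k$ satisfies
$$\|\widehat\mu_k-\mathrm E\zeta\|\le C_0\big\{\sqrt{\mathrm{tr}\,\mathrm{Cov}(\zeta)/N}+\sqrt{k\|\mathrm{Cov}(\zeta)\|/N}\big\}$$
with probability at least $1-e^{-k}$. The right side is at most $r_k=C'R_*\sqrt{(q+k)/N}$, where $C'=\max(2C_0,c_0^{-1/2})$.

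For $k_*=\lfloor c_0N\rfloor+1$, put $\widehat\mu_{k_*}=0$. Its error is always at most $R_*\le r_{k_*}$. Let $\widehat\mu$ be the output of Lepski's rule applied to $\widehat\mu_1,\dots,\widehat\mu_{k_*}$.

Given $t$, take $k_0=\min(\lceil t\rceil+1,k_*)$. With probability at least $1-e^{-t}$, every $\widehat\mu_k$ with $k\ge k_0$ has error at most $r_k$. Since $q+k_0\le3(q+t)$, Fact A proves the lemma with $b=27C'^2R_*^2$. ∎

*Proof of Lemma 2.* We first check that $WV$ is a valid choice of $F$. Let $x$ and $z=(z_1^\top,\dots,z_H^\top)^\top$ be unit vectors. By (C2) and the Cauchy–Schwarz inequality, given $\widetilde Y=h$, both $x^\top XZ^\top z_h$ and $x^\top X'Z'^\top z_h$ have second moment at most $\sqrt\kappa(1+\sqrt\kappa)\|z_h\|^2\le2\kappa\|z_h\|^2$. Hence
$$\mathrm E(x^\top Wz)^2\le\sum_hH\pi_h\,8\kappa\|z_h\|^2\le R^2 .\tag{S3}$$

For any valid $F$ we have $\|B^*\|\le mR$, so $\Pi$ fixes $B^*$. If $\|B\|\le mR$ and $x,z$ are unit vectors, then
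$$\|x^\top(F-X_TX_T^\top B)z\|_{L^2}\le R+\sqrt\kappa\,mR\le2mR^2 .\tag{S4}$$
Lemma 1 therefore applies to each row or column of $\widehat g_i$, conditionally on the batches already used.

Write $\xi_i=m^{-1}\{\widehat g_i-\Sigma_{TT}(B^*-B_{i+1})\}$. Then
$$B_{i+1}+m^{-1}\widehat g_i=B^*+\xi_i+(I-\Sigma_{TT}/m)(B_{i+1}-B^*),$$
and $\|I-\Sigma_{TT}/m\|\le\rho$. Both $\Pi$ and $\mathrm{soft}_\lambda$ are proximal maps, so they are nonexpansive in the Frobenius norm. Iterating (4) gives
$$\|B_0-B^*\|_F\le\rho^{i_0}\|B^*\|_F+\sum_{i<i_0}\rho^i\,\|\mathrm{soft}_{\lambda_i}(B^*+\xi_i)-B^*\|_F .\tag{S5}$$
The first term is at most $m^3R\sqrt q/N$. Since $N_i\ge m^{-2}\rho^iN/2$, we also have
$$\sum_{i<i_0}\rho^iN_i^{-1/2}\le CN^{-1/2}.\tag{S6}$$

(i) Put $\xi_i''=\mathrm{soft}_{\lambda_i}(\xi_i)$ and $\xi_i'=\xi_i-\xi_i''$. Every row of $\xi_i'$ has norm at most $\lambda_i$. Thus the rows of $\mathrm{soft}_{\lambda_i}(B^*+\xi_i')-B^*$ vanish outside $\mathcal A$ and have norm at most $2\lambda_i$ on $\mathcal A$. By nonexpansiveness,
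$$\|\mathrm{soft}_{\lambda_i}(B^*+\xi_i)-B^*\|_F\le2\sqrt k\,\lambda_i+\|\xi_i''\|_F .$$
Integrating the tail bound of Lemma 1 gives
$$\mathrm E\|\xi_i''\|_F^2\le\sum_{j=1}^p\mathrm E\big(\|(\xi_i)_{j*}\|^2-\lambda_i^2\big)_+\le\frac{pb\,e^{-4\ell}}{N_i}\le\frac{kb\,e^{-3\ell}}{N_i}.$$
By Minkowski's inequality and (S6), the sum $\sum_i\rho^i\|\xi_i''\|_F$ has $L^2$ norm at most $Ce^{-3\ell/2}\sqrt{k/N}$. It therefore exceeds $C\sqrt{k/N}$ with probability at most $e^{-3\ell}$. Substituting in (S5), and applying (S6) to the terms $2\sqrt k\lambda_i$, proves (i).

(ii) Put $u=\max(t,1)$. By Lemma 1, the squared norm of each column of $\xi_i$ has $L^u$ norm at most $b(|T|+u)/N_i$. Hence $\|\xi_i\|_F$ has $L^{2u}$ norm at most $\{bq(|T|+u)/N_i\}^{1/2}$. By (S5) and (S6), $\|B_0-B^*\|_F$ has $L^{2u}$ norm at most $C\{q(|T|+u)/N\}^{1/2}$. Markov's inequality finishes the proof. ∎

### S.3 Proof of Theorem 2

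By (S3), $\omega\le\|K\|^2\le m^2R^2$. So for large $C_2$, condition (5) makes $n/s$ large, and $N\ge n/20$.

*Step 1: the candidate $U_s$ is accurate.* Put $\epsilon^2=C_1s(H+L)/N$ and $\delta=\delta_s=8m^2\epsilon^2$. By (5), we may assume $\omega\ge4\delta$. By Lemma 2(i), outside an event of probability $(p+1)e^{-3L}$, we have $\|\widehat K^{(j)}-K^{(j)}\|_F\le\epsilon$ for all $j$.

Let $\Lambda(w)=(\sqrt{w_0}K^{(0)},\dots,\sqrt{w_p}K^{(p)})$, and define $\widehat\Lambda(w)$ likewise. Then $\widehat A(w)=\widehat\Lambda(w)\widehat\Lambda(w)^\top$. Because the weights sum to one,
$$\|\widehat\Lambda(w)-\Lambda(w)\|_F\le\epsilon\qquad\text{simultaneously for all }w .$$
The columns of $\Lambda(w)$ lie in $\mathcal S$, so the Eckart–Young theorem gives
$$\sum_{i>d}\varphi_i(\widehat A(w))\le\epsilon^2\qquad\text{for all }w.\tag{S7}$$

At a maximizer $w^*$ of (1), $\sigma_d(\widehat\Lambda(w^*))\ge\sqrt\omega-\epsilon\ge\sqrt\delta$. The value of (3) is therefore at least $d\delta$. For the computed solution $\widehat w$, (S7) yields
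$$d\delta-\delta/8\le(d-1)\delta+\varphi_d(\widehat A(\widehat w))+\epsilon^2 .$$
Thus $\varphi_d(\widehat A(\widehat w))\ge3\delta/4$, while all later eigenvalues are at most $\epsilon^2<\delta/2$. It follows that $d_s=d$. Fact B with $A=\widehat\Lambda(\widehat w)$ and $A'=\Lambda(\widehat w)$ gives
$$\|(I-P_{U_s})\beta\|_F\le\epsilon/\sqrt{\delta/2}=1/(2m).\tag{S8}$$

*Step 2: the selected probe preserves the signal.* Condition on the first fold. The matrices $\Gamma_k$ have at most $p^2$ rows in total. By (S3) and Lemma 1, outside an event of probability $p^2e^{-4L}$, we have $\|\widehat\Gamma_k-\Gamma_k\|_F\le\eta_k$ for all $k$. Each $\Gamma_k$ has rank at most $d$, so every admissible $k$ has $d_k\le d$.

Let $\eta$ be the common value of $\eta_k$ when $d_k=d$. Then $\eta^2\le C(Hd^2+dL)/n$. Since $\gamma^2\ge\omega$ and $s\ge d$, condition (5) gives $\eta\le\gamma/(16m^3)$. By (S8) and Theorem 1(ii),
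$$\sigma_d(\widehat\Gamma_s)\ge\gamma/(4m^3)-\eta>\eta .$$
So $s$ is admissible and $\widehat d=d$. By the choice of $\widehat k$,
$$\sigma_d(G\widehat V)\ge\sigma_d(\Gamma_{\widehat k}\widehat O)\ge\sigma_d(\widehat\Gamma_{\widehat k})-\eta\ge\frac\gamma{4m^3}-2\eta .$$
Consequently
$$\sigma_d(K\widehat V)\ge\gamma/(8m^4),\qquad\mathrm{span}(K\widehat V)=\mathcal S.\tag{S9}$$
The exceptional events of Steps 1 and 2 have total probability at most $p^{-2}$.

*Step 3: the final regression.* Condition on the first two folds. Let $k_0$ be the least point of the dyadic grid with $k_0\ge s$, so that $k_0<2s$. The radii $r_k$ increase with $k$. By Lemma 2(i), $\|\widehat B_k-K\widehat V\|_F\le r_k$ for all grid points $k\ge k_0$, except with probability at most
$$\sum_ke^{-3\ell_k}\le e^{-3-3t}\sum_{j\ge0}8^{-j}\le e^{-t}.$$
Fact A gives
$$\|\widehat B-K\widehat V\|_F^2\le9r_{k_0}^2\le Cs\{d+\log(ep/s)+t\}/n .$$
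Fact B with $A=K\widehat V$ and $A'=\widehat B$, together with (S9), proves (6). ∎

### S.4 Proof of Theorem 3

*Part (i).* We use local packings, as Cai et al. (2013) and Vu and Lei (2013) do for principal subspaces. For $\Theta\in\mathbb R^{(p-d)\times d}$ with $\|\Theta\|\le1$, put
$$\beta_\Theta=\begin{pmatrix}I\\ \Theta\end{pmatrix}(I+\Theta^\top\Theta)^{-1/2},\qquad\beta_\Theta^\perp=\begin{pmatrix}-\Theta^\top\\ I\end{pmatrix}(I+\Theta\Theta^\top)^{-1/2}.$$
These are orthonormal bases of orthogonal complements. Write $P(\Theta)=\beta_\Theta\beta_\Theta^\top$. Since
$$(\beta_{\Theta'}^\perp)^\top\beta_\Theta=(I+\Theta'\Theta'^\top)^{-1/2}(\Theta-\Theta')(I+\Theta^\top\Theta)^{-1/2},$$
we have
$$\tfrac12\|\Theta-\Theta'\|_F^2\le\|P(\Theta)-P(\Theta')\|_F^2\le2\|\Theta-\Theta'\|_F^2.\tag{S10}$$

Let $\widetilde Y$ be uniform on $[H]$, and put $\theta^2=\gamma^2H/(2\lfloor H/2\rfloor)\le3\gamma^2/2$. Set $\theta_h=\theta$ for $\lfloor H/2\rfloor$ labels, $\theta_h=-\theta$ for as many others, and $\theta_h=0$ for any remaining label. Take
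$$X\mid\widetilde Y=h\ \sim\ N\big(0,\ I+\theta_hP(\Theta)\big).$$
Then $\Sigma=I$, $\mathcal S=\mathrm{span}(\beta_\Theta)$ and $\sigma_d(K)=\gamma$. As $\theta\le1/2$, this law belongs to $\mathcal P$ whenever $\Theta$ has at most $k=s-d\ge s/2$ nonzero rows.

Given $\widetilde Y=h$, the Kullback–Leibler divergence between two such laws is $\theta_h^2\|P(\Theta)-P(\Theta')\|_F^2/\{4(1+\theta_h)\}$. For $n$ observations, therefore,
$$\mathrm{KL}\le\tfrac32\,n\gamma^2\|\Theta-\Theta'\|_F^2.\tag{S11}$$

We use Birgé's inequality (Massart, 2007, Corollary 2.18) in the following form. If $J\ge2$ laws have pairwise divergences at most $\frac12\log J$, then every test among them errs with probability at least $1/(2e+1)>1/7$ under one of them.

*First family.* At least half of all $k\times d$ sign matrices have spectral norm at most $C\sqrt s$ (Vershynin, 2018, Theorem 4.4.5). Among these, take a maximal set with pairwise Hamming distances at least $kd/4$ that contains some pair $\pm\Xi$. By Hoeffding's inequality, a Hamming ball of radius $kd/4$ contains at most a fraction $e^{-kd/8}$ of all sign matrices. The set therefore has size $J\ge\max(2,e^{kd/8}/2)$, so $\log J\ge kd/16$.

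Let $\Theta$ be $\epsilon$ times a member of this set, padded with zero rows, where $\epsilon^2=c\min\{1/s,1/(n\gamma^2)\}$. For small $c$ we have $\|\Theta\|\le1$, and (S11) is at most $\frac12\log J$. By (S10), the subspaces are separated by $D^2\ge k\epsilon^2/4$. Birgé's inequality gives the first term of the bound. All laws in this family have the same active set.

*Second family.* If $p<4s$, the second term of the bound is at most a constant times the first, so suppose $p\ge4s$. There are $J$ vectors in $\{0,1\}^{p-d}$, each with $k$ ones, with pairwise Hamming distances at least $k/2$ and $\log J\ge k\log(p/s)/5$ (Massart, 2007, Lemma 4.10).

Let the first column of $\Theta$ be $\epsilon$ times such a vector and let the other columns be zero, with $\epsilon^2=c\min\{1/s,\log(p/s)/(n\gamma^2)\}$. Again $\|\Theta\|\le1$ and (S11) is at most $\frac12\log J$. The separation is $D^2\ge k\epsilon^2/(8d)$, which gives the second term. Taking the better of the two families proves (i).

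*The selection bound quoted in Section 5.* Take $d=1$, $p\ge3$ and $n\gamma^2\ge\log p$. Let $\Theta=\epsilon e_j$ for $j\in[p-1]$, with $\epsilon^2=c\log(p-1)/(n\gamma^2)$. The active sets are distinct, and every active row of $K$ has norm at least $\gamma\epsilon/\sqrt2\asymp\sqrt{\log p/n}$. By (S11) and Birgé's inequality, every selector fails with probability at least $1/7$ under one of these laws.

*Part (ii).* For each $T\subseteq[p]$ with $|T|=s$, put $\Gamma_T=I_{*T}^\top GV(I_{*T})$. Take $1/4$-nets of the unit spheres of $\mathbb R^s$ and $\mathbb R^{H(s+1)}$, of sizes at most $9^s$ and $9^{H(s+1)}$. The number $J$ of triples $(T,x,z)$, with $x,z$ in the nets, satisfies $\log J\le Cs\{H+\log(ep/s)\}$.

Estimate each $x^\top\Gamma_Tz$ by a scalar robust mean on the second fold. With probability at least $1-e^{-t}$, all the errors are at most $\eta/4$, where $\eta=4\{b(1+\log J+t)/N\}^{1/2}$. Let $\widehat\Gamma_T$ minimize the largest discrepancy from these estimates. A spectral norm is at most twice the corresponding maximum over the nets, so $\|\widehat\Gamma_T-\Gamma_T\|\le\eta$. The hypothesis gives $\eta\le\gamma/(16m^3)$.

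Every $\Gamma_T$ has rank at most $d$. By Theorem 1(ii), $\sigma_d(\Gamma_T)\ge\gamma/(4m^3)$ when $T\supseteq\mathcal A$. Hence $d$ equals the largest number of singular values above $\eta$ in any $\widehat\Gamma_T$.

Choose $T$ to maximize $\sigma_d(\widehat\Gamma_T)$, and let $\widehat V$ be $V(I_{*T})$ times the $d$ leading right singular vectors of $\widehat\Gamma_T$. The inequalities leading to (S9) hold unchanged. Step 3 of Section S.3 completes the proof. ∎

### S.5 Proof of Theorem 4

For one observation, $(Y,X_1)$ has the same law under $\mathbb Q$ and under every component of $\mathbb P$. Under $\mathbb Q$, the other coordinates are standard normal and independent of $(Y,X_1)$. Under the component indexed by $u$, only their conditional law along $u$ changes. It becomes $N(\mu,1+\vartheta)$, where
$$\mu=\frac{Y\gamma\alpha\sqrt{1-\alpha^2}}{1+Y\gamma\alpha^2}X_1,\qquad\vartheta=\frac{Y\gamma(1-\alpha^2)}{1+Y\gamma\alpha^2}.$$
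We have $|\vartheta|\le\gamma$. Given $Y$, the variable $\mu$ is centered normal with variance at most $\omega\le\gamma^2/2$. The one-observation likelihood ratio $\mathcal L_u$ therefore satisfies
$$\mathrm E_{\mathbb Q}\mathcal L_u^2=\mathrm E\big\{(1-\vartheta^2)^{-1/2}e^{\mu^2/(1-\vartheta)}\big\}\le(1-4\gamma^2/3)^{-1}\le1+2\gamma^2 .$$

Expand $\mathcal L_u=\sum_{j\ge0}g_j(Y,X_1)h_j(u^\top X)$ in orthonormal Hermite polynomials. The coefficients do not depend on $u$, and $g_0=1$, $g_1=\mu$.

Let $u'$ be an independent copy of $u$, and let $J$ be the size of the intersection of their supports. Then $u^\top u'=J/(s-1)\in[0,1]$. Using $\gamma^2\le s\omega$,
$$0\le\psi:=\mathrm E_{\mathbb Q}\mathcal L_u\mathcal L_{u'}-1=\sum_{j\ge1}(\mathrm Eg_j^2)(u^\top u')^j\le\frac{\omega J}{s-1}+\frac{2\gamma^2J^2}{(s-1)^2}\le\frac{10\omega J^2}s .$$

Let $\mathcal L_{u,i}$ be the ratio evaluated at observation $i$. The orthogonal projection of $d\mathbb P/d\mathbb Q$ onto the statistics in the theorem is
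$$\mathcal L^{\le\nu}=\mathrm E_u\sum_{S\subseteq[n],\,|S|\le\nu}\ \prod_{i\in S}(\mathcal L_{u,i}-1).$$
Terms with different $S$ are orthogonal. Since $j!\le\nu^j$ for $j\le\nu$,
$$\mathrm E_{\mathbb Q}(\mathcal L^{\le\nu})^2=\mathrm E\sum_{j\le\nu}\binom nj\psi^j\le\mathrm E\sum_{j\ge0}\frac{(\nu n\psi)^j}{(j!)^2}\le\mathrm Ee^{2\sqrt{\nu n\psi}}\le\mathrm Ez^J,$$
where $z=\sqrt p/s$. The last step uses the hypothesis on $n\omega$.

We also have $\mathrm E\binom Jj\le\binom{s-1}j(s/p)^j\le(s^2/p)^j/j!$. Expanding $z^J$ in powers of $z-1$ gives $\mathrm Ez^J\le\exp(zs^2/p)=e^{s/\sqrt p}$.

Finally, $\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb Q}f=\mathrm E_{\mathbb Q}\{(\mathcal L^{\le\nu}-1)(f-\mathrm E_{\mathbb Q}f)\}$. The Cauchy–Schwarz inequality proves the claim. ∎

### S.6 Proof of Theorem 5

Condition on the first two folds and work on the event of Steps 1 and 2 in Section S.3. Then $q=H(d+1)$. By (S8) and Theorem 1, $B^\dagger$ vanishes outside $\mathcal A$ and
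$$\|B^\dagger_{j*}\|\ge5m\tau\qquad\text{for all }j\in\mathcal A.\tag{S12}$$

*Step 1: accuracy of the scores.* Fix $T$ with $|T|\le2s$. Each batch has size $N'\ge cn/\log(es)$. Let $y_j$ be the target of $\widehat y_j$. With zero padding, it is $\Sigma_{TT}^{-1}(e_j)_T$ for $j\in T$, and $e_j-\Sigma_{TT}^{-1}\Sigma_{Tj}$ otherwise. In both cases $(\Sigma y_j)_T=(e_j)_T$.

The matrix $\Sigma\{B^\dagger-B(T)\}$ vanishes on $T$, while $\widetilde B-B(T)$ and $\widehat y_j-y_j$ vanish outside $T$. It follows that
$$\widetilde B_{j*}+\widehat y_j^\top\Sigma(B^\dagger-\widetilde B)=z_j(T)-(\widehat y_j-y_j)^\top\Sigma\{\widetilde B-B(T)\}.\tag{S13}$$

Put $t_0=\log\{(2p+1)(i_1+1)p^2\}\le CL$. Lemma 2(ii) at level $t_0$ bounds the norm of the last term in (S13) by $C\sqrt q(s+L)/N'$.

Since $\|\widehat y_j\|\le2mR$ and $\|\widetilde B\|\le mR$, (S4) shows that Lemma 1 applies on the second batch. At level $t_0$, it places $\widehat z_j(T)$ within $C\sqrt{(q+L)/N'}$ of the left side of (S13). For large $C_3$, therefore,
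$$\max_j\|\widehat z_j(T)-z_j(T)\|\le\tau,\tag{S14}$$
except with probability at most $(2p+1)e^{-t_0}=p^{-2}/(i_1+1)$.

*Step 2: progress in one round.* We use a potential argument of the kind standard for greedy selection (Shalev-Shwartz et al., 2010). Define
$$\mathcal R(T)=\|\Sigma^{1/2}\{B^\dagger-B(T)\}\|_F^2 .$$
This is the minimum of $\|\Sigma^{1/2}(B^\dagger-B)\|_F^2$ over matrices $B$ vanishing outside $T$. Let $g=\Sigma\{B^\dagger-B(T)\}$ and $k=|\mathcal A\setminus T|$. By (S12),
$$\mathcal R(T)\ge m^{-1}\|B^\dagger_{(\mathcal A\setminus T)*}\|_F^2\ge25mk\tau^2.\tag{S15}$$
Since $g$ vanishes on $T$, we have $\mathcal R(T)=\langle g_{(\mathcal A\setminus T)*},B^\dagger_{(\mathcal A\setminus T)*}\rangle$. The Cauchy–Schwarz inequality and (S15) give $\|g_{(\mathcal A\setminus T)*}\|_F^2\ge\mathcal R(T)/m$.

Suppose (S14) holds, and let $S$ be the set of indices added to $T$. It contains every $j\notin T$ with $\|g_{j*}\|>3\tau$, and only indices with $\|g_{j*}\|>\tau$. Hence
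$$\|g_{S*}\|_F^2\ge\frac{\mathcal R(T)}m-9k\tau^2\ge\frac{\mathcal R(T)}{2m},\qquad\|g_{S*}\|_F^2\ge|S|\tau^2 .$$
Adding $g_{S*}/m$ to the rows $S$ of $B(T)$ lowers the quadratic objective by at least $\|g_{S*}\|_F^2/m$. Therefore
$$\mathcal R(T)-\mathcal R(T\cup S)\ge\max\Big\{\frac{\mathcal R(T)}{2m^2},\ \frac{|S|\tau^2}m\Big\}.\tag{S16}$$

*Step 3: iteration.* Keeping the $s$ largest rows of $\mathrm{Reg}(V^\dagger,L)$ at most doubles its Frobenius distance to $B^\dagger$. By Lemma 2(i), with probability at least $1-p^{-2}$,
$$\mathcal R(T_0)\le4mC_1s(q+L)/N\le s\tau^2/m,$$
provided $C_3$ is large.

As long as (S14) has held in all earlier rounds, summing (S16) shows that at most $m\mathcal R(T_0)/\tau^2\le s$ indices have been added. Thus $|T_i|\le2s$, and Step 1 applies to the next round, whose batches are independent of $T_i$. So (S14) holds in all $i_1+1$ rounds, except with probability at most $p^{-2}$.

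By (S16), $\mathcal R(T_{i_1})\le e^{-i_1/(2m^2)}s\tau^2/m<\tau^2$. Then (S15) forces $\mathcal A\subseteq T_{i_1}$, so $B(T_{i_1})=B^\dagger$. Now (S12) and (S14) give $\widehat{\mathcal A}=\mathcal A$.

*Step 4: refitting.* On this event, the target of the last regression is $\Sigma_{\mathcal{AA}}^{-1}(G\widehat V)_{\mathcal A*}=(K\widehat V)_{\mathcal A*}$. The fifth fold is independent of $\widehat{\mathcal A}$ and $\widehat V$. Lemma 2(ii) therefore bounds the squared Frobenius error by $C_1d(s+t)/N$, with probability at least $1-e^{-t}$. Fact B and (S9) give $D^2(\check\beta,\beta)\le C(s+t)/(n\gamma^2)$. ∎
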